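# Lipschitz Continuity of Mean Solutions for a Class of Random Variational Inequalities with Moving Constraint Sets and Applications to Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solution of a strongly monotone variational inequality is in general only 1/2-Hölder continuous with respect to the Hausdorff distance between compact convex constraint sets in $\mathbb R^n$. We prove that its mean value over an additive Gaussian parameter is Lipschitz continuous, with an explicit constant that is polynomial in $n$. The operator has to be continuous and monotone, and the skew part of its Jacobian has to be Lipschitz. No potential, strong monotonicity or constraint qualification is required. For strongly monotone operators, the parameter may instead be uniform on a box. For strongly monotone affine operators, $n\ge3$, and a bounded parameter with a density of bounded variation on a subspace, we characterize the linear functionals of the solution whose mean is Lipschitz. We also show that the optimal uniform exponent for $C^{1,\gamma}$ operators is $(1+\gamma)/2$ in $\mathbb R^3$, and that, in a normalized affine class, asymmetry raises the best constant from order $\sqrt n$ to order $n$. The results are applied to monotone games with shared constraints on time-dependent directed networks.

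**Keywords:** random variational inequality; Lipschitz continuity; Hausdorff distance; mean value; Steiner point; network games; generalized Nash equilibrium

## 1. Introduction

The constraints of an equilibrium model often change with time or are known only approximately. This leads to the variational inequality (VI) of finding, for each $t\in[0,T]$, a point $x(t)\in K(t)$ such that

$$\langle F(t,x(t)),y-x(t)\rangle\ge0,\qquad\forall\,y\in K(t).\tag{1}$$

Yen [1] proved local Lipschitz continuity of the solution for polyhedra with a moving right-hand side. Global estimates were obtained in [2–4] and improved by Passacantando and Raciti [5], who used them to approximate the mean value of the solution with a certified error. The estimates in [5] require a strongly monotone Lipschitz operator and the following condition on the projections:

$$\|P_{K(t_1)}(x)-P_{K(t_2)}(x)\|\le M|t_1-t_2|,\qquad\forall\,x\in\mathbb R^n.\tag{2}$$

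Conditions of this kind also underlie uniqueness results for quasi-variational inequalities [6] and recent work on optimization with VI constraints [7].

Condition (2) is restrictive. On a bounded set, convex constraints with Lipschitz data and a uniform Slater condition provide only the weaker estimate

$$d_H(K(t_1),K(t_2))\le M_H|t_1-t_2|,\tag{3}$$

where $d_H$ is the Hausdorff distance [8]. Under (3), the solution is in general just 1/2-Hölder continuous; see [9] for projections and [10] for a recent estimate in the setting of stochastic VIs.

However, the quantity of interest is often a mean value, as in [5] and in the theory of random VIs [11]. We ask whether mean values are Lipschitz under (3) alone. Averaging the Hölder estimate does not help, since the expected distance between two solutions can have order $d_H^{1/2}$ (Remark 1).

We show that these errors cancel. Let $\bar x(F,K)$ be the mean solution of the VI with operator $F-\xi$ on $K$, where $\xi$ is Gaussian with covariance $\sigma^2I$. Suppose that $F$ is continuous and monotone and that $DF-DF^\top$ is Lipschitz. Theorem 1 gives

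$$\|\bar x(F,K_1)-\bar x(F,K_0)\|\le\Lambda_H\,d_H(K_0,K_1)$$

for all compact convex subsets of a fixed compact convex set, with an explicit $\Lambda_H$. We then determine how much averaging is needed for strongly monotone affine operators when $n\ge3$, what is lost for less regular operators, and how the best constant grows with $n$ in a normalized affine class.

The closest earlier results are the following. For $F=0$, the mean solution is the Steiner point of $K$, whose Lipschitz constant has order $\sqrt n$ [12,13]. If $F$ is a gradient, the solution is the gradient in $\xi$ of an optimal value, and the estimate follows from a standard Gaussian integration by parts (see, e.g., [14] for this device). Our contribution concerns operators without a potential, for which there is no such value function.

In convex geometry, Hug and Schneider [15] proved Hölder estimates for normal cycles and support measures. The cancellation used here is related to the first variation formula for smooth valuations [16], although our proof is elementary and does not use that theory. To dispense with strong monotonicity, we adapt the area estimate for monotone maps of Alberti and Ambrosio [17]. We are not aware of an earlier Lipschitz estimate, with respect to $d_H$, for mean solutions of non-potential VIs.

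Section 2 contains the Lipschitz estimates, and Section 3 studies their optimality. Section 4 treats network games, including the time-dependent adjacency matrices proposed as future work in [5]. Section 5 lists open questions, and Appendix A proves a lower bound.

## 2. Problem Formulation and Lipschitz Estimates for the Mean Solution

Let $n\ge2$, and let $\mathbb B_R$ be the closed ball of radius $R$ centered at the origin. Fix a compact convex set $\mathcal D\subset\mathbb B_R$ and an open convex set $\mathcal U\supset\mathcal D$. We denote by $\mathcal K$ the family of nonempty compact convex subsets of $\mathcal D$. Matrix norms are spectral norms. The support function $h_K(w)=\max_{x\in K}\langle w,x\rangle$ satisfies

$$|h_{K_1}(w)-h_{K_0}(w)|\le d_H(K_0,K_1)\,\|w\|.$$

**Definition 1.** *Let $\alpha\ge0$. A map $F:\mathcal U\to\mathbb R^n$ is $\alpha$-monotone if $\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in\mathcal U$.*

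**Definition 2.** *The class $\mathcal F=\mathcal F(\alpha,b,\omega,\beta)$ consists of the maps $F:\mathcal U\to\mathbb R^n$ such that:*

*(i) $F$ is continuous and $\alpha$-monotone, and $\|F\|\le b$ on $\mathcal D$;*

*(ii) the distribution $\Omega=DF-DF^\top$ is a matrix function on $\mathcal U$, bounded by $\omega$ and Lipschitz with constant $\beta$.*

Gradients satisfy (ii) with $\omega=\beta=0$, and affine maps satisfy it with $\beta=0$.

Given $F$ satisfying (i), $K\in\mathcal K$ and $\xi\in\mathbb R^n$, we seek $x\in K$ such that

$$\langle F(x)-\xi,y-x\rangle\ge0,\qquad\forall\,y\in K.\tag{4}$$

Equivalently, $w=\xi-F(x)$ satisfies $\langle w,x\rangle=h_K(w)$. A solution exists, and it is unique if $\alpha>0$ [18]. The solution set is a monotone set-valued function of $\xi$, and such a function has at most one value outside a Lebesgue null set [17]. Hence the *mean solution*

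$$\bar x(F,K)=\mathbb E\,x(\xi)$$

is well defined if $\xi$ has a density on $\mathbb R^n$, or if $\alpha>0$. Measurability follows from Lemma 1 below.

For a fixed operator and two sets, we have $\langle w_0-w_1,x_0-x_1\rangle\ge-(\|w_0\|+\|w_1\|)\,d_H(K_0,K_1)$. This gives the classical estimate

$$\alpha\|x_1-x_0\|^2\le(\|w_0\|+\|w_1\|)\,d_H(K_0,K_1).\tag{5}$$

To improve on (5) in the mean, we join two problems by a smooth family. Let $F_0,F_1$ satisfy (i), and let $K_0,K_1\in\mathcal K$. For $\tau\in[0,1]$, put

$$F_\tau=(1-\tau)F_0+\tau F_1,\qquad K_\tau=(1-\tau)K_0+\tau K_1.$$

Let $F_\tau^\eta$ and $h_\tau^\eta$ be the convolutions of $F_\tau$ and $h_{K_\tau}$ with a standard even mollifier supported in $\mathbb B_\eta$, where $\eta>0$ is small. Both are affine in $\tau$. Consider the system

$$x=\nabla h_\tau^\eta(w),\qquad w+F_\tau^\eta(x)=\xi,\tag{6}$$

and write $A=DF_\tau^\eta(x)$ and $B=D^2h_\tau^\eta(w)$.

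**Lemma 1.** *System (6) has a unique solution. It is smooth in $(\tau,\xi)$, and $x\in K_\tau$. Its Jacobians satisfy*

$$D_\xi w=(I+AB)^{-1},\qquad J:=D_\xi x=B(I+AB)^{-1}=(I+BA)^{-1}B,\tag{7}$$

*as well as $\|J\|\le\|B\|$ and $\langle Jz,z\rangle\ge\alpha\|Jz\|^2$ for all $z$. As $\eta\to0$, $x$ tends to the solution of (4) with data $(F_\tau,K_\tau,\xi)$ whenever that solution is unique.*

**Proof.** The vector $\nabla h_\tau^\eta(w)$ is an average of points of $K_\tau$, so it belongs to $K_\tau$. The matrix $B$ is symmetric and positive semidefinite. For $z=(I+AB)y$, monotonicity gives

$$\langle By,z\rangle\ge\langle By,y\rangle+\alpha\|By\|^2.\tag{8}$$

If $z=0$, then $By=0$ and hence $y=0$. Thus $w\mapsto w+F_\tau^\eta(\nabla h_\tau^\eta(w))$ is a local diffeomorphism. It differs from the identity by a bounded map, so it is proper. By Hadamard's theorem, it is a diffeomorphism of $\mathbb R^n$.

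The implicit function theorem gives smoothness and (7). Since $Jz=By$ and $\|By\|^2\le\|B\|\langle By,y\rangle$, both bounds on $J$ follow from (8).

Finally, convexity and $|h_\tau^\eta-h_{K_\tau}|\le R\eta$ imply

$$\langle w,x\rangle\ge h_\tau^\eta(w)-h_\tau^\eta(0)\ge h_{K_\tau}(w)-2R\eta.$$

As $F_\tau^\eta\to F_\tau$ uniformly on $\mathcal D$, every cluster point of $x$ solves (4). □

The next lemma replaces the envelope theorem. Given $\psi\in C^2(\mathbb R^n)$, set

$$H=h_1^\eta-h_0^\eta,\qquad \Delta=F_1^\eta-F_0^\eta,\qquad \Omega_\tau=DF_\tau^\eta-(DF_\tau^\eta)^\top,$$

and define the following functions of $(\tau,\xi)$:

$$u=H(w),\qquad v=\psi(x),\qquad V=\nabla\psi(x)+\Omega_\tau(x)\nabla v.$$

The gradients of $u,v$ and the divergence of $V$ are taken in $\xi$, and $e_1,\dots,e_n$ is the standard basis.

**Lemma 2.** *The following identities hold:*

$$\partial_\tau v=\langle V,\nabla u\rangle-\langle\nabla v,\Delta(x)\rangle,\tag{9}$$

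$$\operatorname{div}V=\operatorname{tr}\big(D^2\psi(x)J\big)+\sum_{l=1}^n\big\langle J^\top e_l,\ (\partial_l\Omega_\tau)(x)\,J^\top\nabla\psi(x)\big\rangle.\tag{10}$$

*If $F_0,F_1\in\mathcal F$ and $s_1\ge s_2$ are the two largest singular values of $J$, then*

$$|\operatorname{div}V|\le n\|D^2\psi(x)\|\,s_1+n\beta\|\nabla\psi(x)\|\,s_1s_2.\tag{11}$$

**Proof.** Differentiating (6) in $\tau$ gives

$$(I+BA)\,\partial_\tau x=\nabla H(w)-B\Delta(x).$$

By (7), $\nabla H(w)=(I+BA^\top)\nabla u=(I+BA-B\Omega_\tau)\nabla u$. Therefore

$$\partial_\tau x=\nabla u-J\Omega_\tau\nabla u-J\Delta(x).$$

Take the scalar product with $\nabla\psi(x)$. Since $\nabla v=J^\top\nabla\psi(x)$ and $\Omega_\tau$ is skew, we obtain (9).

In $\operatorname{div}V$, second derivatives of $x$ occur only in the sum $\sum_{j,k}(\Omega_\tau)_{jk}\,\partial_j\partial_kv$. This sum vanishes, because $\Omega_\tau$ is skew and $D^2v$ is symmetric. The remaining terms give (10).

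If $S$ is skew, then $\langle y,Sz\rangle$ is unchanged when a multiple of $y$ is added to $z$. Hence $|\langle y,Sz\rangle|$ is at most $\|S\|$ times the area of the parallelogram spanned by $y$ and $z$. The map $J^\top$ multiplies areas by at most $s_1s_2$, and $\partial_l\Omega_\tau$ is skew with norm at most $\beta$. This proves (11). □

It matters that (11) contains $s_1s_2$ rather than $s_1^2$, because this product can be integrated without strong monotonicity. For $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$, define

$$W=b+\sigma\sqrt n,\qquad\Gamma=\min\left\{\frac1\alpha,\ \frac{48R\sqrt n}{\sigma}\right\},$$

where $1/0=+\infty$. The following lemma is a Gaussian form of the area argument in [17].

**Lemma 3.** *Let $Z=\|\xi\|/(\sigma\sqrt n)$. Then, for $k=0,1,2$,*

$$\mathbb E[Z^ks_1]\le\Gamma,\qquad\mathbb E[Z^ks_1s_2]\le\Gamma^2.$$

**Proof.** If $\Gamma=1/\alpha$, use $s_1\le1/\alpha$ and $\mathbb EZ^k\le1$. Otherwise, let $\varepsilon=\sigma/(R\sqrt n)$. Since $J+J^\top$ is positive semidefinite, the map $y=\xi+\varepsilon x(\xi)$ is injective and has a positive Jacobian determinant. Moreover,

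$$\det(I+\varepsilon J)^2=\det\big(I+\varepsilon(J+J^\top)+\varepsilon^2J^\top J\big)\ge(1+\varepsilon^2s_1^2)(1+\varepsilon^2s_2^2).$$

Thus $\det(I+\varepsilon J)\ge\max\{\varepsilon s_1,\varepsilon^2s_1s_2\}$.

Let $p$ be the Gaussian density and $Y=\|y\|/(\sigma\sqrt n)$. From $\|y-\xi\|\le\sigma/\sqrt n$, we get $p(\xi)\le p(y)e^Y$ and $Z\le1+Y$. We also have $(1+Y)^2e^Y\le16e^{3/4}e^{Y^2/4}$, with equality at $Y=3$. Changing variables yields

$$\mathbb E[Z^k\det(I+\varepsilon J)]\le16e^{3/4}\int e^{Y^2/4}p(y)\,dy\le16e^{3/4}\sqrt2<48.$$

Both estimates follow. □

We can now prove the main result.

**Theorem 1 (General case).** *Let $\xi\sim N(0,\sigma^2I)$, $F_0,F_1\in\mathcal F$ and $K_0,K_1\in\mathcal K$. Put $\delta=d_H(K_0,K_1)$ and $\delta_F=\max_{\mathcal D}\|F_1-F_0\|$. Then*

$$\|\bar x(F_1,K_1)-\bar x(F_0,K_0)\|\le\Gamma\delta_F+\Lambda_H\delta,\tag{12}$$

*where*

$$\Lambda_H=W\left(\frac1\sigma+\frac{\sqrt n\,\omega\Gamma}{\sigma}+n\beta\Gamma^2\right).$$

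*If $\psi\in C^2(\mathbb R^n)$ satisfies $\|\nabla\psi\|\le c_1$ and $\|D^2\psi\|\le c_2$ on $\mathcal D$, then the two solutions also satisfy*

$$|\mathbb E\psi(x_1)-\mathbb E\psi(x_0)|\le c_1\Gamma\delta_F+\big(c_1\sqrt n\,\Lambda_H+c_2nW\Gamma\big)\delta.\tag{13}$$

*When $K_0=K_1$, condition (ii) of Definition 2 is not needed.*

**Proof.** For fixed $\eta$, the matrices $A$, $B$, $J$ and $D_\xi w=I-AJ$ are bounded. Hence $\nabla u$, $\nabla v$, $V$ and $\operatorname{div}V$ are bounded, and $u$ grows at most linearly. We may therefore integrate (9) by parts against the Gaussian density:

$$\mathbb Ev\Big|_{\tau=0}^{\tau=1}=\int_0^1\mathbb E\left[u\left(\frac{\langle\xi,V\rangle}{\sigma^2}-\operatorname{div}V\right)-\langle\nabla v,\Delta(x)\rangle\right]d\tau.\tag{14}$$

The right-hand side contains no derivative of $H$, and

$$|u|\le\delta(\|w\|+\eta)\le\delta\big(b+\|\xi\|+o(1)\big)\tag{15}$$

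uniformly as $\eta\to0$.

Take $\psi(x)=\langle a,x\rangle$ with $\|a\|=1$. Then

$$|\langle\xi,V\rangle|\le|\langle\xi,a\rangle|+\omega\|\xi\|s_1,\qquad|\operatorname{div}V|\le n\beta s_1s_2.$$

The Cauchy–Schwarz inequality and Lemma 3 give

$$\begin{aligned}
\mathbb E\big[(b+\|\xi\|)\,|\langle\xi,a\rangle|\big]&\le W\sigma,\\
\mathbb E\big[(b+\|\xi\|)\,\|\xi\|\,s_1\big]&\le W\sigma\sqrt n\,\Gamma,\\
\mathbb E\big[(b+\|\xi\|)\,s_1s_2\big]&\le W\Gamma^2.
\end{aligned}$$

The last term of (14) contributes at most $\Gamma(\delta_F+o(1))$. Letting $\eta\to0$, we obtain (12) from Lemma 1 and dominated convergence.

For a general $\psi$, we use $|\langle\xi,\nabla\psi(x)\rangle|\le c_1\|\xi\|$, which costs a factor $\sqrt n$ in the first of the three estimates. The first term of (11) adds at most $c_2nW\Gamma\delta$. This proves (13). If $K_0=K_1$, then $u=0$ and (ii) is never used. □

**Corollary 1 (Parametric problem).** *Let $\xi\sim N(0,\sigma^2I)$. Assume that $F(t,\cdot)\in\mathcal F$ and $K(t)\in\mathcal K$ for all $t\in[0,T]$, that (3) holds, and that $F(\cdot,x)$ is $L_t$-Lipschitz for each $x\in\mathcal D$. Then $t\mapsto\bar x(F(t,\cdot),K(t))$ is Lipschitz continuous with constant $\Gamma L_t+\Lambda_HM_H$.*

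**Proof.** Apply (12) to the data at two values of $t$. □

For strongly monotone operators, other distributions are allowed. Let $X\ne\{0\}$ be a linear subspace of $\mathbb R^n$. We call $\xi$ *regular on $X$* if it takes values in $X\cap\mathbb B_r$ for some $r$ and has a density $p$ on $X$ with finite total variation $\mathrm{TV}(p)$. Examples are the uniform distributions on a segment of a line $X$ and on the cube $[0,T]^n$. For the cube, $\mathrm{TV}(p)=2n/T$.

**Theorem 2 (Strongly monotone operator and bounded parameter).** *Let $F\in\mathcal F$ with $\alpha>0$, and let $\xi$ be regular on $X$. Assume that the range of $\Omega(x)$ lies in $X$ for all $x\in\mathcal U$. Then, for every unit vector $a\in X$ and all $K_0,K_1\in\mathcal K$,*

$$|\langle a,\bar x(F,K_1)-\bar x(F,K_0)\rangle|\le(b+r)\left[\Big(1+\frac\omega\alpha\Big)\mathrm{TV}(p)+\frac{n\beta}{\alpha^2}\right]d_H(K_0,K_1).$$

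**Proof.** Take $F_0=F_1=F$ and $\psi(x)=\langle a,x\rangle$. Mollification preserves the condition on the range, so $V$ takes values in $X$. Its divergence along $X$ is therefore $\operatorname{div}V$, and (9) gives

$$\mathbb E\,\partial_\tau v=\int_Xp\operatorname{div}_X(uV)-\int_Xp\,u\operatorname{div}V.$$

The first integral is bounded by $\mathrm{TV}(p)\max_{X\cap\mathbb B_r}\|uV\|$. Since $s_1\le1/\alpha$, we have $\|V\|\le1+\omega/\alpha$ and $|\operatorname{div}V|\le n\beta/\alpha^2$. Use (15), integrate in $\tau$, and let $\eta\to0$. □

The resulting constants are collected in Table 1.

**Table 1.** Lipschitz constants of $K\mapsto\bar x(F,K)$ with respect to $d_H$.

| | Gaussian $\xi$, $\alpha\ge0$ | $\xi$ regular on $\mathbb R^n$, $\alpha>0$ |
|---|---|---|
| General $F\in\mathcal F$ | $\frac W\sigma(1+\sqrt n\,\omega\Gamma)+nW\beta\Gamma^2$ | $(b+r)\left[(1+\frac\omega\alpha)\mathrm{TV}(p)+\frac{n\beta}{\alpha^2}\right]$ |
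| Affine $F$ | $\frac W\sigma(1+\sqrt n\,\omega\Gamma)$ | $(b+r)(1+\frac\omega\alpha)\mathrm{TV}(p)$ |
| Gradient $F$ | $\frac W\sigma$ | $(b+r)\mathrm{TV}(p)$ |

## 3. Optimality of the Estimates

We examine in turn the distribution of the parameter, the smoothness of the operator and the dimension. First, the two conditions on $X$ in Theorem 2 are necessary in the affine case.

**Theorem 3 (Averaging over a subspace).** *Let $n\ge3$, let $F(x)=Qx-q$ be strongly monotone, let $\xi$ be regular on $X$, and let $a\ne0$. The function $K\mapsto\langle a,\bar x(F,K)\rangle$ is Lipschitz on the nonempty compact convex subsets of every ball if and only if*

$$a\in X\qquad\text{and}\qquad\operatorname{range}(Q-Q^\top)\subset X.\tag{16}$$

*If (16) fails, then its optimal Hölder exponent on a sufficiently large ball is $1/2$.*

**Proof.** Theorem 2 gives sufficiency, and (5) gives the exponent $1/2$ in all cases. Suppose that (16) fails. We first find a unit vector $d\perp X$ and a vector $g\ne0$ such that

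$$\langle d,Qg\rangle=0,\qquad\langle a,z\rangle\ne0,\qquad\text{where }z=d-\frac{\langle g,Qd\rangle}{\langle g,Qg\rangle}\,g.\tag{17}$$

If $a\notin X$, choose $d\perp X$ with $\langle a,d\rangle\ne0$, and take $g$ orthogonal to both $Qd$ and $Q^\top d$.

If $a\in X$, choose $d\perp X$ with $\Omega d\ne0$, where $\Omega=Q-Q^\top$. The nonzero vectors $a$ and $\Omega d$ are orthogonal to $d$, whereas $Q^\top d$ is not. Hence neither is parallel to $Q^\top d$. We can thus choose $g\perp Q^\top d$ with $\langle a,g\rangle\ne0$ and $\langle g,Qd\rangle=\langle g,\Omega d\rangle\ne0$. This gives (17) again.

Let $c$ be a unit vector orthogonal to $d$ and $g$. For $0<\ell\le1$, put

$$s_\pm=\frac{\langle g,\ \xi\mp\ell Qd-\ell^2Qc\rangle}{\langle g,Qg\rangle}.$$

These numbers are bounded in modulus by a constant $s_*$, uniformly in $\ell$ and $\xi\in X\cap\mathbb B_r$. For $\mu>0$, let $x_*$ solve $F(x_*)=-\mu c$, and define

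$$K_\pm=\{x_*+sg+s'(d\pm\ell c):\ |s|\le s_*,\ |s'|\le\ell\}.$$

Then $d_H(K_+,K_-)\le2\ell^2$. The point $x_\pm=x_*+s_\pm g\pm\ell d+\ell^2c$ belongs to $K_\pm$ and corresponds to $s'=\pm\ell$. Set

$$w_\pm=\xi-F(x_\pm)=\xi+\mu c-s_\pm Qg\mp\ell Qd-\ell^2Qc.$$

By construction, $\langle w_\pm,g\rangle=0$. Since $d$ is orthogonal to $\xi$, $c$ and $Qg$, we also have

$$\pm\langle w_\pm,d\pm\ell c\rangle\ge\ell(\mu-C),$$

where $C$ is independent of $\ell$, $\xi$ and $\mu$. Fix $\mu\ge C$. Then $x_\pm$ maximizes $\langle w_\pm,\cdot\rangle$ on $K_\pm$, so it solves (4).

Finally, $x_+-x_-=2\ell z$ for every $\xi\in X\cap\mathbb B_r$. The two mean values thus differ by $2\ell\langle a,z\rangle$, while the sets remain in a fixed ball. Letting $\ell\to0$ excludes every exponent above $1/2$. □

Next, we show that condition (ii) cannot be replaced by Lipschitz continuity of $F$. For $\gamma\in[0,1]$, let $\mathcal C_\gamma(L)$ be the class of monotone $L$-Lipschitz maps on $\mathbb R^n$ with $\|F(0)\|\le L$. If $\gamma>0$, we also require $DF$ to be $\gamma$-Hölder with constant $L$.

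**Theorem 4 (Less regular operators).** *Let $\xi\sim N(0,\sigma^2I)$ and $\gamma\in[0,1]$. There is $C=C(n,R,\sigma,L)$ such that*

$$\|\bar x(F,K_1)-\bar x(F,K_0)\|\le C\,d_H(K_0,K_1)^{(1+\gamma)/2}$$

*for all $F\in\mathcal C_\gamma(L)$ and all nonempty compact convex $K_0,K_1\subset\mathbb B_R$. For $n=3$, $\sigma=1$ and $R=L=2$, no larger exponent is valid uniformly on this class, even among $1/2$-monotone operators.*

**Proof.** Let $\delta=d_H(K_0,K_1)\in(0,2R]$ and $\eta=\sqrt\delta$. The mollified operator satisfies

$$\|F^\eta-F\|\le C\eta^{1+\gamma},\qquad\|DF^\eta\|\le L,\qquad\|D^2F^\eta\|\le C\eta^{\gamma-1}.$$

By the last assertion of Theorem 1, replacing $F$ with $F^\eta$ changes each mean by at most $C\eta^{1+\gamma}$. By (12), the two means for $F^\eta$ differ by at most $C(1+\eta^{\gamma-1})\delta$. This proves the upper bound.

For the lower bound, let $\Theta\subset\mathbb R^2$ be the unit disc, and let $\Theta_m$ be an inscribed regular polygon with vertices $y_1,\dots,y_m$. The sets $\Theta\times[-1,1]$ and $\Theta_m\times[-1,1]$ are at distance at most $5/m^2$.

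Fix a nonzero smooth function $\chi$ supported in the open unit disc, with $0\le\chi\le\chi(0)\le1$, $\|\nabla\chi\|\le1$ and $\|D^2\chi\|\le1$. With $\varepsilon=1/(20m)$, define

$$f_m(y)=\varepsilon^{1+\gamma}\sum_{j=1}^m\chi\Big(\frac{y-y_j}{\varepsilon}\Big),\qquad F_m(y,s)=(y,\ s-f_m(y)).$$

The summands have disjoint supports, so $\|\nabla f_m\|\le\varepsilon^\gamma$ and $\|D^2f_m\|\le\varepsilon^{\gamma-1}$. Hence $F_m$ belongs to $\mathcal C_\gamma(2)$ and is $1/2$-monotone.

Write $\xi=(\xi',\xi_3)$. On either product set, the component $y$ of the solution is the projection of $\xi'$ onto the planar factor. The last component has mean $\mathbb E\,\kappa(f_m(y))$, where $\kappa(t)=\mathbb E\,P_{[-1,1]}(\xi_3+t)$. The function $\kappa$ is increasing, with $\kappa(0)=0$ and $\kappa'(0)>0$.

The normal cones at the vertices of $\Theta_m$ have total angle $2\pi$. Thus the points within distance $1$ of $\Theta_m$ that project onto a vertex form a subset of $\mathbb B_2$ of area $\pi$. Its probability is at least $e^{-2}/2>1/15$.

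For the disc, $f_m(P_\Theta(\xi'))\ne0$ forces the direction of $\xi'$ to be within $\arcsin\varepsilon$ of some $y_j$. This has probability at most $m\varepsilon/2=1/40$. The two means therefore differ by at least

$$\Big(\frac1{15}-\frac1{40}\Big)\,\kappa\big(\chi(0)\varepsilon^{1+\gamma}\big)\ge c\,m^{-1-\gamma},$$

with $c>0$ independent of $m$. □

**Remark 1.** For $\gamma=0$, the function $f_m$ is $1$-Lipschitz, and the same two probabilities give

$$\mathbb E\|P_{\Theta_m}(\xi')-P_\Theta(\xi')\|\ge\frac{\chi(0)}{480\,m}.$$

Thus the expected distance between solutions can have order $d_H^{1/2}$ even when $F$ is the identity. In (12), the expectation cannot be moved outside the norm.

We finally consider the dimension. Let $\xi\sim N(0,I)$ and $0\le\omega\le1$. Denote by $\lambda(n,\omega)$ the best common Lipschitz constant of $K\mapsto\bar x(F,K)$, where $K$ ranges over the nonempty compact convex subsets of $\mathbb B_{\sqrt n}$ and

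$$F(x)=x+\tfrac12\Omega x,\qquad\Omega^\top=-\Omega,\qquad\|\Omega\|\le\omega.$$

**Theorem 5 (Dependence on the dimension).** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\omega\in[0,1]$,*

$$c\,(\sqrt n+\omega n)\le\lambda(n,\omega)\le\tfrac52\,(\sqrt n+\omega n).$$

**Proof.** The upper bound is Theorem 1 with $\alpha=\sigma=1$, $\beta=0$ and $b=\frac32\sqrt n$.

For the lower bound, first take $\Omega=0$. As $\varepsilon\to0$,

$$\varepsilon^{-1}\bar x(F,\varepsilon K)=\mathbb E\,P_K(\xi/\varepsilon)\to\mathbb E\,\nabla h_K(\xi)=\mathbb E[\xi\,h_K(\xi)],$$

which is the Steiner point of $K$. We recall the usual estimate of its Lipschitz constant. If $g$ is smooth on the unit sphere and $|g|\le1$, then $\|w\|(1+s\,g(w/\|w\|))$ is, for small $s>0$, the support function of a body within distance $s$ of $\mathbb B_1$. Letting $g$ approximate the sign of the first coordinate gives

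$$\lambda(n,\omega)\ge\mathbb E\big[|\xi_1|\,\|\xi\|\big]\ge c'\sqrt n.$$

Appendix A proves that $\lambda(n,\omega)\ge c''\omega n-C\sqrt n$ for $n\ge n_0$, with absolute constants $c''>0$, $C$ and $n_0$. A suitable convex combination of the two lower bounds proves the claim for $n\ge n_0$. For $n<n_0$, the first bound suffices, since $\omega n\le\sqrt{n_0}\sqrt n$. □

## 4. Application to Parametric Network Games

Consider $n$ players on a weighted directed network with adjacency matrix $G(t)=(g_{ij}(t))$, where $g_{ii}(t)=0$. We extend the linear-quadratic model used in [5] by giving each player an independent shock $\xi_i\sim N(0,\sigma^2)$. All shocks are observed before play. For a fixed $\phi\ge0$, the payoff of player $i$ is

$$(k_i(t)+\xi_i)\,x_i-\frac12x_i^2+\phi\sum_{j=1}^ng_{ij}(t)\,x_ix_j.$$

The players share the feasible set

$$K(t)=\{x\in[0,U]^n:\ c_j(t,x)\le0,\ j=1,\dots,m\},$$

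where each $c_j(t,\cdot)$ is continuous and convex. A *variational equilibrium* is a solution of (4) on $K(t)$ with

$$F(t,x)=(I-\phi G(t))x-k(t).$$

Every such point is a generalized Nash equilibrium [19]. We take $\mathcal D=[0,U]^n$, $R=U\sqrt n$, $b=\max_{[0,T]\times\mathcal D}\|F\|$ and $\omega=\phi\max_t\|G(t)-G(t)^\top\|$.

**Corollary 2 (Time-dependent networks).** *Let $G$, $k$ and all the functions $c_j(\cdot,x)$, $x\in\mathcal D$, be Lipschitz with constants $L_G$, $L_k$ and $L_c$, respectively. Assume that*

$$\alpha:=1-\frac\phi2\max_t\lambda_{\max}\big(G(t)+G(t)^\top\big)\ge0.$$

*Assume also that there are $\mu>0$ and points $\hat x(t)\in\mathcal D$ with $c_j(t,\hat x(t))\le-\mu$ for all $j$ and $t$. Then, for each $t$, the variational equilibrium is almost surely unique. Its mean is Lipschitz continuous on $[0,T]$ with constant*

$$\Lambda=\Gamma(\phi RL_G+L_k)+\frac W\sigma\big(1+\sqrt n\,\omega\Gamma\big)\frac{RL_c}{\mu}.$$

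**Proof.** We verify (3) by the argument of [8]. Let $x\in K(t_1)$ and $\varepsilon=L_c|t_1-t_2|$. Then $c_j(t_2,x)\le\varepsilon$ for all $j$, so convexity gives

$$\frac{\mu x+\varepsilon\hat x(t_2)}{\mu+\varepsilon}\in K(t_2).$$

This point is within $R\varepsilon/\mu$ of $x$. By symmetry, (3) holds with $M_H=RL_c/\mu$. Apply Corollary 1 with $\beta=0$ and $L_t=\phi RL_G+L_k$. □

The constant does not depend on the number of constraints or on the angles between their gradients, and the critical case $\alpha=0$ is included. The hypotheses do not imply (2), even for linear constraints.

**Example 1.** Take two players with $g_{12}=g_{21}=1$, $0\le\phi<1$, $k=(1,1)$ and $U=1$. For $t\in[0,1/2]$, let $z(t)=t\sin(1/t)$, with $z(0)=0$, and impose the two constraints

$$x_1+x_2\pm t\,\big(x_1-x_2-z(t)\big)\le1.$$

Their coefficients are Lipschitz in $t$, and $\hat x=0$ is a uniform Slater point. At $x(t)=\frac12(1+z(t),1-z(t))$, both constraints are active and

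$$-F(t,x(t))=\frac{1+\phi}2\,\big[(1,1)-z(t)(1,-1)\big].$$

Since $|z(t)|\le t$, this vector lies in the cone generated by the normals $(1,1)\pm t(1,-1)$. Hence $x(t)$ is the variational equilibrium for $\xi=0$. It has unbounded variation, so (2) fails by Theorem 2 of [5]. Nevertheless, Corollary 2 shows that the mean equilibrium is Lipschitz for every $\sigma>0$.

Corollary 2 makes the algorithm of [5] applicable to each component of the mean equilibrium. By Theorem 4 of [5], it approximates the time average of that component within $\varepsilon$ in at most $\lceil\Lambda T/(2\varepsilon)\rceil$ iterations. Each iteration requires one expectation, whose cost is not included in this count.

The same proof applies when $t$ is replaced by a state vector $y\in\mathbb R^d$, provided the hypotheses and the bounds $b$, $\omega$ hold uniformly in $y$. The mean equilibrium $\bar x(y)$ is then Lipschitz. Consequently, a feedback system $\dot y=f(y,\bar x(y))$ with Lipschitz $f$ has a unique trajectory from each initial state, although the shared constraints depend on the state and (2) may fail.

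## 5. Conclusions

For continuous monotone operators whose Jacobian has a Lipschitz skew part, the Gaussian mean solution is a Lipschitz function of the compact convex constraint set. The projection hypothesis used in deterministic estimates can thus be replaced by a bound on the Hausdorff distance. This is a property of mean values, and it fails for individual solutions.

Two questions remain open. We have not determined the best dependence on $n$ when $\alpha=0$. We also do not know whether a similar cancellation occurs for generalized Nash equilibria whose constraints are not shared.

## Appendix A. The Lower Bound of Order $\omega n$ in Theorem 5

We compare a ball with a finely corrugated ball. Below, $C$ denotes absolute constants and $n$ is large. The terms $o(1)$ refer to $N\to\infty$ with $n$ fixed, and they are uniform in $\tau$ and in the indicated range of $w$.

Choose a unit vector $a$ and a subspace $\mathcal L\subset a^\perp$ of even dimension at least $n-2$. Let $S$ be a skew matrix that is an isometry of $\mathcal L$ and vanishes on $\mathcal L^\perp$. Take $\Omega=\omega S$ and $A=I+\Omega/2$. Let $r=\rho\sqrt n$, where $\rho\le1/100$ will be fixed at the end, and let $K_0=\mathbb B_r$. On every constraint set contained in $\mathbb B_{2r}$, the vector $w=\xi-Ax$ satisfies

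$$\|w-\xi\|\le4\rho\sqrt n.\tag{A1}$$

### Appendix A.1. Construction of the Second Set

Write $e=w/\|w\|$ and $\Pi_e=I-ee^\top$, and define

$$\mathcal S=\{w:\ \tfrac34\sqrt n\le\|w\|\le\tfrac32\sqrt n\},\qquad\Sigma=\{e:\ \|P_{\mathcal L^\perp}e\|<\tfrac1{10}\}.$$

If a support function $h$ is smooth away from the origin, uniqueness of the solution shows that $w\mapsto w+A\nabla h(w)$ is injective there. Thus, on $\mathbb R^n\setminus\{0\}$, the random vector $w$ has density

$$p\big(w+A\nabla h(w)\big)\det\big(I+AD^2h(w)\big),\tag{A2}$$

where $p$ is the standard Gaussian density. Let $q$ denote (A2) for $K_0$.

As $n\to\infty$, we have $\|\xi\|/\sqrt n\to1$ and $\|P_{\mathcal L^\perp}\xi\|/\sqrt n\to0$ in probability. By (A1), the set $\{w\in\mathcal S,\ e\in\Sigma\}$ therefore has $q$-measure at least $3/4$ for all $n\ge n_0$, where $n_0$ is absolute.

For $\bar e\in\Sigma$, put $\nu=a+S\bar e$, $\theta(e)=\langle\nu,e\rangle$ and $\zeta(e)=\Pi_e\nu$. Then $\|\zeta\|^2\le2$. At $e=\bar e$,

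$$\langle\zeta,a\rangle\langle\zeta,Se\rangle=(1-\langle a,e\rangle^2)\|Se\|^2>0.98.$$

Hence, on all sufficiently small spherical caps centered at $\bar e$,

$$\langle\zeta,a\rangle\langle\zeta,Se\rangle\ge\tfrac12.\tag{A3}$$

By Vitali's covering theorem, we can select finitely many disjoint open caps of this kind and a smooth function $\chi$ with values in $[0,1]$, compactly supported in their union, such that

$$\int_{\mathcal S}q(w)\chi(e)^2\,dw\ge\tfrac12.$$

On each cap, $\theta$ and $\zeta$ are defined using its center. Set $\delta_N=r/(4N^2)$ and

$$H_N(w)=\delta_N\|w\|\,\chi(e)\cos(N\theta(e)),\qquad h_\tau(w)=r\|w\|+\tau H_N(w).$$

For $w\ne0$, differentiation gives

$$B=D^2h_\tau(w)=\frac r{\|w\|}\Big(\Pi_e-\frac\tau4\,\chi\cos(N\theta)\,\zeta\zeta^\top+o(1)\Big).\tag{A4}$$

Homogeneity gives $Be=0$. For large $N$, it follows that $B$ is positive semidefinite and $\|B\|\le2r/\|w\|$. Hence $h_\tau$ is the support function of a convex body $K_\tau\subset\mathbb B_{2r}$, and $d_H(K_0,K_1)\le\delta_N$.

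### Appendix A.2. Difference of the Mean Solutions

Apply (14) with $\psi(x)=\langle a,x\rangle$. Here $\Delta=0$, $\operatorname{div}V=0$ and $V=a+\omega SJ^\top a$.

Let $\mathcal A=\{\sqrt n/2\le\|\xi\|\le2\sqrt n\}$. By Chebyshev's inequality, its complement has probability at most $4/n$. In view of (15), the bound $\|J\|\le1$ and the Cauchy–Schwarz inequality, both this complement and the term $\langle\xi,a\rangle$ contribute at most $C\sqrt n\,\delta_N$.

On $\mathcal A$, (A1) gives $\sqrt n/3\le\|w\|\le3\sqrt n$. Since $h_\tau$ is smooth there, we can let $\eta\to0$ by Lemma 1 and dominated convergence. We obtain

$$\lambda(n,\omega)\ge\omega\int_0^1\mathbb E\left[\mathbf 1_{\mathcal A}\,\frac{H_N(w)}{\delta_N}\,\langle\xi,SJ^\top a\rangle\right]d\tau-C\sqrt n,\tag{A5}$$

where $J=B(I+AB)^{-1}$ and $B$ is given by (A4).

On $\mathcal A$, we have $\|J\|\le\|B\|\le6\rho$ and $\|J-B\|=\|JAB\|\le72\rho^2$. Together with (A1), this yields

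$$|\langle\xi,SJ^\top a\rangle-\langle w,SBa\rangle|\le C\rho^2\sqrt n.$$

Since $\langle Se,\Pi_ea\rangle=0$, formula (A4) gives

$$\langle w,SBa\rangle=\frac{r\tau}4\,\chi\cos(N\theta)\,\langle\zeta,a\rangle\langle\zeta,Se\rangle+o(1).$$

By (A3), the integrand of (A5) is thus bounded below on $\mathcal A$ by

$$\frac{\rho n\tau}{24}\,\chi^2\cos^2(N\theta)-C\rho^2n-o(1).\tag{A6}$$

It remains to bound the mean of $\chi^2\cos^2(N\theta)$. Let $B_0=D^2h_0$. On $\mathcal S$, we have $\nabla h_\tau\to\nabla h_0$ uniformly and $B=B_0+s\,\zeta\zeta^\top+o(1)$, with $|s|\le\rho$. Since $\|A\|\le2$ and $\|(I+AB_0)^{-1}\|\le2$,

$$\frac{\det(I+AB)}{\det(I+AB_0)}=1+s\,\langle\zeta,(I+AB_0)^{-1}A\zeta\rangle+o(1)\ge1-8\rho-o(1).$$

For large $N$, the density (A2) for $K_\tau$ is therefore at least $q/2$ on $\mathcal S$. Moreover, $w\in\mathcal S$ implies $\xi\in\mathcal A$ by (A1).

By (A3), the phase $\theta$ has no critical point on the support of $\chi$. The Riemann–Lebesgue lemma then gives

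$$\liminf_{N\to\infty}\ \inf_\tau\ \mathbb E\big[\mathbf 1_{\mathcal A}\,\chi^2\cos^2(N\theta)\big]\ge\frac14\int_{\mathcal S}q\chi^2\ge\frac18.$$

Combining this with (A5) and (A6), we find

$$\lambda(n,\omega)\ge\omega n\Big(\frac\rho{384}-C\rho^2\Big)-C\sqrt n.$$

Choosing $\rho$ to be a sufficiently small absolute constant completes the proof. □
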